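# CONSTANT-FACTOR OPTIMALITY OF KRYLOV SUBSPACE ITERATIONS FOR EVERY REAL SYMMETRIC SPECTRUM WITH A SIMPLE LARGEST EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp Ritz value estimate of Zhou and Neymeyr [Electron. Trans. Numer. Anal., 46 (2017), pp. 424–446] describes the speed of a Krylov subspace iteration for a given spectrum. It leaves open whether another eigensolver can be much faster for the same spectrum. We exclude this for real symmetric matrices with a simple largest eigenvalue, in exact arithmetic, if the eigenvectors are unknown and the matrix is accessed only by matrix-vector products. Suppose that an adaptive randomized algorithm, which may know all eigenvalues, uses $k$ products and attains the squared sine error $\varepsilon\le 1/100$ with probability $1/2$. Then a randomly started Krylov subspace of dimension $Ck$ attains this error with probability $1-\varepsilon$. The constant $C$ is very large, but absolute. No assumption is made on the matrix order or on the positions and multiplicities of the other eigenvalues. The main tool is a maximum principle for interpolating polynomials with moving nodes.

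**Key words.** Krylov subspace, Rayleigh-Ritz procedure, polynomial interpolation, Fekete points, maximum principle, matrix-vector complexity.

**AMS subject classifications.** 65F15, 65Y20, 41A05

## 1. Introduction

Let $H\in\mathbb R^{n\times n}$, $n\ge2$, be symmetric with the distinct eigenvalues $\mu_1>\dots>\mu_m$ and the Rayleigh quotient $\mu(\cdot)$. We assume throughout that $\mu_1$ is simple, and $u$ denotes an associated unit eigenvector. One step of the Krylov subspace iteration replaces $y$ by a Ritz vector $y'$ for the largest Ritz value in
$$\mathcal K^k(y)=\operatorname{span}\{y,Hy,\dots,H^{k-1}y\}.$$
This costs $k$ products with $H$. For a positive definite pair $(A,M)$, the choice $H=A^{-1/2}MA^{-1/2}$ gives the generalized Davidson method with exact-inverse preconditioning.

### 1.1. The sharp Ritz value estimate

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, and put
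$$P_d=\sup\{p(\mu_1):\ p\in\mathcal P_d,\ |p(\mu_j)|\le1\text{ for }j\ge2\}\in[1,\infty].$$
By the alternation theorem, Lemma 3.2 of Zhou and Neymeyr [13] can be written as follows.

**THEOREM 1.1** ([13]). *If $2<k<m$ and $\mu(y)\in(\mu_2,\mu_1)$, then*
$$\frac{\mu_1-\mu(y')}{\mu(y')-\mu_2}\le P_{k-1}^{-2}\,\frac{\mu_1-\mu(y)}{\mu(y)-\mu_2},$$
*and the factor is sharp.*

The analogous result for linear systems is due to Greenbaum [7]. Sharpness is a statement about one method. It does not rule out spectra for which block iterations, randomized deflation, or a method not yet known are far more efficient.

### 1.2. Competing algorithms and the main result

A *$k$-product algorithm*, $k\ge1$, successively chooses vectors $v_1,\dots,v_k$, receives $Hv_1,\dots,Hv_k$, and returns a unit vector $v$. Each choice is a Borel function of the earlier products and of a random seed. The algorithm may depend on the eigenvalues and their multiplicities. It is defined, in an arbitrary way, for all other symmetric inputs as well.

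We test it on $H=QDQ^T$, where the diagonal matrix $D$ contains the given eigenvalues and $Q$ is Haar distributed on the orthogonal group. An algorithm that succeeds with probability $1/2$ for every matrix with these eigenvalues also does so for this random matrix.

**THEOREM 1.2.** *There is an absolute integer $C$ such that the following holds for every list of eigenvalues with simple $\mu_1$ and every $k$-product algorithm applied to $H=QDQ^T$.*

*(a) For $0<\varepsilon<1$,*
$$\Pr[\sin^2\angle(v,u)\le\varepsilon]\le\sqrt\varepsilon+15\,\varepsilon\,P_{Ck}.\tag{1.1}$$

*(b) Let $\varepsilon\le1/100$, and let the probability in (1.1) be at least $1/2$. Then, for every symmetric matrix with these eigenvalues and a standard Gaussian vector $y$, the Ritz vector $y'$ from $\mathcal K^{Ck}(y)$ satisfies*
$$\sin^2\angle(y',u)\le\frac{\mu_1-\mu(y')}{\mu_1-\mu_2}\le\varepsilon\tag{1.2}$$
*with probability at least $1-\varepsilon$.*

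The first inequality in (1.2) holds for every vector. Hence (a) implies that every algorithm leaves the error $\mu_1-\mu(v)\ge(\mu_1-\mu_2)/(100P_{Ck})$ with probability at least $3/4$. The polynomials of Theorem 1.1 thus limit all eigensolvers in this model. Part (b) also accounts for the cost of a random start, without a loss depending on $n$.

### 1.3. Relation to earlier lower bounds

Lower bounds for deterministic methods go back to Nemirovsky and Yudin [10]. Randomly started Krylov subspaces were analyzed by Kuczyński and Woźniakowski [8].

For randomized algorithms, Simchowitz, El Alaoui, and Recht [11] proved a lower bound of order $\gamma^{-1/2}\log n$ for the relative gap $\gamma$. They use deformed Wigner matrices whose order is polynomially large in $1/\gamma$. Braverman, Hazan, Simchowitz, and Woodworth [3] obtained a bound of order $n$ from Wishart matrices.

Chewi et al. [4] simulate $k$ adaptive products by a block Krylov subspace of dimension about $k^2$. Bakshi and Narayanan [1] applied this to eigenvectors. Dereziński, Epperly, and Meyer [6] applied it to linear systems and spectral sums. Their Theorem 2.4 is the closest earlier result known to us, since it admits an arbitrary set of eigenvalues. There the proof chooses the multiplicities, and the matrix order is at least of size $k^6$.

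These works construct hard spectra. In Theorem 1.2 the spectrum is prescribed and known to the competitor, and all eigenvalues may be simple.

Several ingredients have predecessors. Representing success probabilities by polynomials is the idea of the polynomial method [2, 5]. The linear relations in Section 2 resemble Micchelli's knot insertion identity for simplex splines [9]. Other ways of removing adaptivity appear in [4, 12]. The principal new step is the analysis in Section 3.

### 1.4. Overview of the paper

Section 2 turns identities between functions of the eigenvalues into identities for arbitrary algorithms. Section 3 proves the maximum principle and derives the identity that we need. Section 4 contains the proof of Theorem 1.2, a gap-dependent bound, and the formulation for $(A,M)$.

## 2. Auxiliary arguments on algorithms and polynomials

Products with $H$ are equivalent to products with $B=(\mu_1I-H)/(\mu_1-\mu_2)$. The eigenvalues of $B$ lie in an interval $[0,t_{\max}]$, and the two smallest are $0$ and $1$.

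Let $\mathcal P_d^+$ consist of the polynomials in $\mathcal P_d$ that are positive on $[0,t_{\max}]$. The *symbol* of a list $\Lambda=(t_1,\dots,t_n)$ with entries in this interval is
$$\Phi_\Lambda(\chi)=\prod_{i}\chi(t_i)^{-1/2},\qquad\chi\in\mathcal P_d^+.$$
We write $\mathbb E_\Lambda$ for the expectation with the input $B=Q\operatorname{diag}(\Lambda)Q^T$, and $u_i$ for the columns of $Q$.

**LEMMA 2.1.** *Let $\sigma$ be a finite signed measure on the symmetric $n\times n$ matrices. Assume that its image under $B\mapsto BV$ vanishes for every $V\in\mathbb R^{n\times k}$. Then $\int\varphi\,d\sigma=0$ for every bounded Borel function $\varphi$ of the products received by a deterministic $k$-product algorithm.*

*Proof.* We use induction on $k$. For $k=0$ the assumption means that $\sigma$ has total mass zero.

For $k\ge1$, the positive and negative parts of $\sigma$ have the same image under $B\mapsto Bv_1$. Disintegrate both with respect to $w=Bv_1$, and let $\sigma_w$ be the difference of the conditional measures. For fixed $V',X\in\mathbb R^{n\times(k-1)}$, the assumption gives
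$$\int\exp\big(\mathrm i\operatorname{tr}(X^TBV')\big)\,d\sigma_w(B)=0$$
for almost every $w$. Outside one null set this holds for all rational $V',X$, and then by continuity for all $V',X$. Thus almost every $\sigma_w$ satisfies the assumption with $k-1$. Apply the induction hypothesis to the remaining products and integrate over $w$. □

**LEMMA 2.2.** *Let $k+2\le n$ and $d=2k+2$. Let $\nu$ be a finite signed measure on $[0,t_{\max}]^n$, and let $v$ be the output of a $k$-product algorithm.*

*(a) If $\int\frac{p(t_1)}{\chi(t_1)}\Phi_\Lambda(\chi)\,d\nu(\Lambda)=0$ for all $p\in\mathcal P_d$ and $\chi\in\mathcal P_d^+$, then $\int\mathbb E_\Lambda(u_1^Tv)^2\,d\nu(\Lambda)=0$.*

*(b) If $t_1=0$ on the support of $\nu$ and $\int\Phi_\Lambda(\chi)\,d\nu(\Lambda)=0$ for all $\chi\in\mathcal P_d^+$, then $\int\mathbb E_\Lambda\varphi(u_1,v)\,d\nu(\Lambda)=0$ for every bounded Borel function $\varphi$.*

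*Proof.* We may fix the seed.

(a) Let $Z\in\mathbb R^{n\times(k+1)}$ be standard Gaussian with the rows $z_i^T$. Put $W=(W_0,W_1,W_2)$ with $W_j=\sum_it_i^jz_iz_i^T$. For small symmetric matrices $X_0,X_1,X_2$ define
$$\Theta(t)=I+X_0+tX_1+t^2X_2,\qquad\chi=\det\Theta\in\mathcal P_d^+.$$
Gaussian integration yields
$$\mathbb E\Big[z_1z_1^T\exp\Big(-\tfrac12\sum_j\operatorname{tr}X_jW_j\Big)\Big]=\frac{\operatorname{adj}\Theta(t_1)}{\chi(t_1)}\,\Phi_\Lambda(\chi).$$
The entries of $\operatorname{adj}\Theta$ belong to $\mathcal P_d$, so the $\nu$-integral vanishes. Uniqueness of Laplace transforms gives
$$\int\mathbb E[z_1z_1^T\psi(W)]\,d\nu=0\quad\text{for all bounded Borel }\psi.\tag{2.1}$$

Let $V\in\mathbb R^{n\times(k+1)}$ have orthonormal columns, and put $Y=(I-VV^T)BV$. If $O$ is orthogonal and $OV=V$, then replacing $Q$ by $OQ$ preserves $Q^TV$ and maps $Y$ to $OY$. The orbit of $Y$ is determined by $Y^TY=V^TB^2V-(V^TBV)^2$. Averaging over $O$ therefore turns a bounded function $\varphi(BV)$ into a function of $V^TBV$ and $V^TB^2V$.

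Since $Q^TV$ has the distribution of $ZW_0^{-1/2}$, we get
$$\mathbb E_\Lambda[V^Tu_1u_1^TV\varphi(BV)]=\mathbb E[W_0^{-1/2}z_1z_1^TW_0^{-1/2}\psi(W)]$$
with a bounded $\psi$ independent of $\Lambda$. The $\nu$-integral vanishes by (2.1). To see this, restrict first to $W_0\succeq\delta I$, and let $\delta\to0$ using $\|W_0^{-1/2}z_1\|\le1$.

The span of $V$ can contain any vector $w$ together with $k$ further vectors. Hence Lemma 2.1 applies to the measure $\int\mathbb E_\Lambda[(w^Tu_1)^2\,1_{\{B\in\,\cdot\,\}}]\,d\nu$. By polarization, it also applies with the weights $(u_1)_i(u_1)_j$. Integrate the product of the $i$th and $j$th components of $v$, and sum over $i,j$. This proves (a).

(b) Omit the weights $z_1z_1^T$ and $u_1u_1^T$ in the preceding argument. It then shows that $\int\Phi_\Lambda\,d\nu=0$ implies $\int\mathbb E_\Lambda\varphi\,d\nu=0$ for all bounded functions $\varphi$ of the products. This requires only $k+1\le n$.

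Now condition on $u_1$. The restriction of $B$ to $u_1^\perp$ has Haar distributed eigenvectors and the eigenvalues $t_2,\dots,t_n$. One product with it determines one product with $B$. Apply the unweighted statement in dimension $n-1$ and integrate over $u_1$. □

Next, let $\mathcal R\subset[1,\infty)$ be a finite set with more than $d\ge1$ elements. The alternation theorem provides nodes $\tau_0<\dots<\tau_d$ in $\mathcal R$, with Lagrange basis $\ell_0,\dots,\ell_d$, such that $p_*=\sum_l(-1)^l\ell_l$ satisfies $|p_*|\le1$ on $\mathcal R$. Put
$$P=p_*(0)=\sum_l|\ell_l(0)|,\qquad\beta=-p_*'(0),\qquad\kappa=1+\log P.\tag{2.2}$$

**LEMMA 2.3.** *(a) It holds that $\sum_l|\ell_l'(\xi)|\le\beta$ for $\xi\in[0,1]$. There is $\eta\in\mathcal P_{2d-1}$ with $\eta(0)=1$ and $|\eta(t)|\le2/(\beta t)$ on $\mathcal R$.*

*(b) Consider finitely many $g_i\in\mathcal P_d$ with $\sum_i|g_i|\le1$ on $\mathcal R$, and points $t_i\in\mathcal R$, not necessarily distinct. Then $\sum_i|g_i(t_i)|\,t_i^{-2}\le22\kappa$.*

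*Proof.* (a) Each $(-1)^l\ell_l$ is decreasing and convex on $[0,1]$, which gives the first assertion. For the second, take $\eta(t)=p_*(t)(P-p_*(t))/(P\beta t)$.

(b) From $P\ge\ell_0(0)=\prod_{l\ge1}(1-\tau_0/\tau_l)^{-1}$ we obtain $\sum_l1/\tau_l\le\kappa$. Write $g_i(t)=\sum_sc_{is}t^s$. Lagrange interpolation and $\ell_l(t)=\ell_l(0)\prod_{j\ne l}(1-t/\tau_j)$ show that $\sum_i|c_{is}|\le P\kappa^s/s!$. For $w\ge1$ and $r=\lceil4\kappa w\rceil$ it follows that
$$\sum_{s\ge r}\sum_i|c_{is}|w^s\le Pe^{-r}e^{e\kappa w}\le1.$$

Let $\tilde g_i$ be the part of $g_i$ of degree less than $r$. Consider the square matrix with the entries $\operatorname{sign}(g_i(t_i))\,\tilde g_i(t_j)$ in row $j$ and column $i$, where $t_i,t_j\le w$. Its rank is at most $r$, and its absolute row sums are at most $2$. Its trace is therefore at most $2r$, so that
$$\sum_{t_i\le w}|g_i(t_i)|\le2r+1\le11\kappa w.$$
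Multiply by $2w^{-3}$ and integrate over $[1,\infty)$. □

## 3. Interpolation with moving nodes

The function $\tau\mapsto\chi(\tau)\Phi_\Lambda(\chi)$ is a polynomial of degree at most $d$. If $\tau$ occurs twice in $\Lambda$, then its value is the symbol of the list without these two entries. For double eigenvalues, interpolation thus gives relations to which Lemma 2.2 applies.

For a simple eigenvalue, the same expression corresponds to the multiplicity $-1$ and is not a symbol. We show that it is a bounded signed combination of symbols, except at $O(d)$ eigenvalues. The idea is to move eigenvalues until they meet a neighbor.

### 3.1. An auxiliary estimate

Let $x_1,\dots,x_D$, $D\ge2$, be distinct real nodes, and let $q\in\mathcal P_{D-1}$. Define
$$r_j=\frac{q(x_j)}{\prod_{l\ne j}(x_j-x_l)},\qquad f_j=\sum_{l\ne j}\frac1{x_l-x_j},\qquad h_j=\Big(\sum_{l\ne j}\frac1{(x_l-x_j)^2}\Big)^{1/2}.$$
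Fix $j$ and put $d_l=x_l-x_j$. A partial fraction expansion gives
$$G(z):=\frac{q(x_j+z)}{\prod_{l\ne j}(z-d_l)}=r_j+bz+\sum_{l\ne j}\frac{r_lz^2}{d_l(z-d_l)},\qquad b=G'(0).\tag{3.1}$$
In this section $K=4000$, and $N\ge4K^2$ is an integer.

**LEMMA 3.1.** *Let $q\ne0$ have only zeros of multiplicity at least $N$, and let $|r_l|\le1$ for all $l$.*

*(a) It holds that $|b|\le3h_j$.*

*(b) Let $|r_j|=e^{-\delta}$ with $\delta\le K$, and let $0<\alpha\le\rho:=K/h_j$. If $(x_j-\alpha,x_j)$ contains no node, then*
$$\frac{q'(x_j)}{q(x_j)}+f_j\ge-\Big(\frac1\alpha+\frac1\rho\Big)(\delta+20).\tag{3.2}$$

*Proof.* (a) The disc $|z|\le1/(2h_j)$ contains no $d_l$, and $|G(z)-bz|\le3/2$ on its boundary. If $|b|>3h_j$, then Rouché's theorem gives exactly one zero of $G$ in this disc, counted with multiplicity. This is impossible.

(b) For real $d_l$ we have $|z-d_l|\ge|d_l||\sin\arg z|$. Thus (3.1) and (a) imply
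$$|G(z)|\le5K^2/|\sin\arg z|\qquad\text{for }|z|\le2\rho.\tag{3.3}$$
Recall that $\log|\sin\vartheta|$ has the mean value $-\log2$. Moreover,
$$\sum_{l\ne j}\log^+(2\rho/|d_l|)\le\tfrac12\sum_{l\ne j}(2\rho/d_l)^2=2K^2.$$
If $q(x_j+z)$ had a zero with $|z|\le\rho$, then Jensen's formula on $|z|=2\rho$ would give $N\log2\le\delta+2K^2+\log(10K^2)$. This is false, so there is no such zero.

Map the unit disc in the variable $w$ onto the disc with the diameter $[-\alpha,\rho]$ by
$$\frac1z=\frac12\Big(\frac1\alpha+\frac1\rho\Big)\Big(\frac1w-b_0\Big),\qquad b_0=\frac{\rho-\alpha}{\rho+\alpha}.$$
The interior poles of $G$ correspond to points $w_l\in(0,1)$. Let $U(\vartheta)=\log|G|$ at $w=e^{\mathrm i\vartheta}$, and let $\langle\cdot\rangle$ denote the mean over $\vartheta$. The Poisson-Jensen formula, which also permits poles on the boundary, gives
$$\langle U\rangle=-\delta+\sum_l\log w_l,\qquad\frac{d\log G}{dw}(0)=2\langle U\cos\vartheta\rangle+\sum_l\Big(\frac1{w_l}-w_l\Big).$$

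On the boundary, $|\sin\arg z|=|\sin\vartheta|/|e^{-\mathrm i\vartheta}-b_0|$, and the logarithm of this has the mean $-\log2$. With $U_0=\log(5K^2)$, estimate (3.3) yields $\langle(U-U_0)^+\rangle\le\log2$. Hence
$$|\langle U\cos\vartheta\rangle|\le\langle|U-U_0|\rangle\le2\log2+U_0-\langle U\rangle\le20+\delta+\sum_l\log(1/w_l).$$
Since $1/w-w\ge2\log(1/w)$ on $(0,1)$, we obtain $(d\log G/dw)(0)\ge-2(\delta+20)$. The left-hand side of (3.2) equals $(d\log G/dz)(0)$, and the assertion follows. □

### 3.2. A maximum principle

Let $X=I_1\times\dots\times I_D$ with pairwise disjoint compact intervals $I_l$. A pair $(x,j)$ with $x\in X$ and $x_j\in\partial I_j$ is called a *boundary pair*.

**LEMMA 3.2.** *Let $F(x;t)$ be a polynomial in $t$ of degree at most $d$, where $1\le d<D/N$, with real $C^1$ coefficients on $X$. Assume that*
$$\frac{\partial}{\partial x_j}\big[F(x;x_j)\big]=\frac12\,\frac{\partial F}{\partial t}(x;x_j),\qquad j=1,\dots,D.\tag{3.4}$$
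*Define $r_j(x)$ with $q=F(x;\cdot)^N$. Let $\Gamma$ be a Lipschitz function on $X$ with $|\partial\Gamma/\partial x_j|\le h_j/16$ almost everywhere on each coordinate line. Then*
$$\max_{x,j}e^{-\Gamma(x)}|r_j(x)|\le e^{211}\max_{\text{boundary pairs}}e^{-\Gamma(x)}|r_j(x)|.$$

*Proof.* Let the maximum on the left be $\Omega>0$, attained at $(x,j)$. After reflecting and scaling the real axis, we have $f_j\ge0$ and $h_j=1$ at this point. Move $x_j$ to the right endpoint of $I_j$ and keep the other nodes fixed. Let $\sigma-1\ge0$ be the distance travelled, and let a prime denote $d/d\sigma$.

We have $f_j'=h_j^2$ and $|h_j'|\le h_j^2$. Consequently,
$$h_j\ge1/\sigma,\qquad f_j\ge1-1/\sigma,\qquad h_j\le1+f_j.\tag{3.5}$$
The interval $(x_j-\sigma,x_j)$ contains no node.

Put $\delta=\log(\Omega e^\Gamma/|r_j|)\ge0$, so that $\delta=0$ at $\sigma=1$. By the chain rule, $q$ also satisfies (3.4). Thus
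$$(\log|r_j|)'=\frac12\Big(\frac{\partial_tq(x_j)}{q(x_j)}+f_j\Big)+\frac{f_j}2.$$
At each position, apply Lemma 3.1(b) to $q/(\Omega e^\Gamma)$ with $\alpha=\min\{\sigma,\rho\}$. As long as $\delta+20\le K/16=250$, this and (3.5) give
$$\delta'\le\Big(\frac1{2\sigma}+\frac{h_j}K\Big)(\delta+20)+\frac{h_j}{16}-\frac{f_j}2\le\frac{\delta+20}{2\sigma}+\frac18-\frac{3f_j}8\le\frac{\delta+21}{2\sigma}-\frac14.$$
Integration yields $\delta+21\le21.5\sqrt\sigma-\sigma/2<232$. By continuity, the restriction on $\delta$ is never violated. Hence $\delta\le211$ at the endpoint. □

### 3.3. A bounded representation by symbols

**THEOREM 3.3.** *There is an absolute integer $C_0$ with the following property. Let $d\ge1$, and let $S_1,S_2\subset[1,t_{\max}]$ be disjoint sets with $C_0d$ elements each. Let $\tau\in[1,t_{\max}]\setminus(S_1\cup S_2)$. Assume that all Lagrange basis polynomials of $S_1$ and of $S_2$ have modulus at most $1$ at $\tau$. Then there is a signed measure $\nu_\tau$ on $[1,t_{\max}]^{2C_0d-2}$ with total variation at most $5$ such that*
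$$\chi(\tau)\,\Phi_{S_1\cup S_2}(\chi)=\int\Phi_\Xi(\chi)\,d\nu_\tau(\Xi)\qquad\text{for all }\chi\in\mathcal P_d^+.\tag{3.6}$$

*Proof.* Let $S$ be the one of the two sets with the larger distance from $\tau$. After an affine substitution, $\tau=0$ and this distance is $1$. It is attained at some $s_*\in S$, and the other set contains a point $s_\circ\in[-1,1]$.

Set $L=128$, $a=L^2$, and $m_0=6a+2$. The $m_0$ nodes of $S$ with the smallest moduli are called *inner*, and the others *outer*. Let $R$ be the largest modulus of an inner node, and let $\Pi=2R\ge2$. The letter $c$ stands for absolute constants which depend neither on $N$ nor on $C_0$.

There are five steps. We control the nodes near $0$ in (i) and select the movable ones in (ii). Step (iii) treats the boundary pairs, (iv) applies the maximum principle, and (v) produces the measure.

**(i) The nodes near the origin.** For $s\in S$ put $\psi_s(x)=-\log|1-s/x|$. The assumption reads $\sum_{s'\ne s}\psi_s(s')\le0$, and each term is at least $-\log(2|s|)$. Therefore
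$$\sum_{s'\in S'}\psi_s(s')\le|S\setminus S'|\,\log(2|s|)\qquad\text{for }S'\subseteq S\setminus\{s\}.\tag{3.7}$$

Let $\Sigma_1$ and $\Sigma_2$ be the sums of $R/s$ and of $(R/s)^2$ over the outer nodes. We claim that
$$|\Sigma_1|+\Sigma_2/4\le c\log\Pi.\tag{3.8}$$
If no outer node is positive, then $\Sigma_1+\Sigma_2/4\le0$ termwise. Otherwise let $s$ be the smallest positive outer node. The sum of $\log(1-z/s')$ over the other outer nodes is concave on $[0,s]$ and vanishes at $0$. By (3.7), it is at least $-(m_0+1)\log(2s)$ at $z=s$. Its value at $z=R$ is thus at least
$$-(m_0+1)(R/s)\log(2s)\ge-c\log\Pi.$$
Since $\log(1-w)\le-w-w^2/4$ on $[-1,1)$, we get $\Sigma_1+\Sigma_2/4\le c\log\Pi$. Reflection completes the proof of (3.8).

Use $|1-w|\le\exp(-\operatorname{Re}w+|w|^2/2)$ for the outer factors. Then (3.8) gives
$$\prod_{s'\in S'}|1-z/s'|\le\Pi^c\qquad(z\in\mathbb C,\ |z|\le2R)\tag{3.9}$$
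whenever the sum of $R/s'$ over the outer nodes of $S'\subseteq S$ has modulus at most $c\log\Pi$. This covers $S'=S\setminus\{s,s'\}$. Taking an inner node $z=s$ and using $\prod_{s''\ne s}|1-s/s''|\ge1$, we obtain
$$|s'-s|\ge\Pi^{-c}|s'|\qquad\text{for inner }s\text{ and all }s'\in S\setminus\{s\}.\tag{3.10}$$

**(ii) The movable nodes.** After a reflection, at least $3a+1$ inner nodes are positive. Omit the smallest of them and form $a$ disjoint triples of consecutive nodes.

Number the outer nodes from $1$ to $n_o$ in increasing order of $1/s$. Select all indices in $[L+1,n_o-L]$ from one residue class modulo $L$. Each selected node forms a triple with its two neighbors in this order. We choose the class so that no triple contains nodes of both signs.

For each inner or outer triple, let $\bar x_l$ be its middle node and $I_l$ its convex hull. These intervals are disjoint and do not contain $s_*$. They define the box $X$. Monotonicity of the numbering shows that the sum of $R/\bar x_l$ over the outer triples differs from $\Sigma_1/L$ by at most $4$. Hence (3.9) holds for the set of all $\bar x_l$, also if one of them is omitted.

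For $x\in X$, let $\Delta_j=\min_{l\ne j}|x_l-x_j|$ and define
$$E(x)=\sum_{l\text{ outer}}\Big|\log\frac{x_l}{\bar x_l}\Big|,\qquad J_j(x)=\sum_{l\ne j}\log^+\frac{|\bar x_l-x_j|}{|x_l-x_j|}+\log\Big(1+\frac{|\bar x_j-x_j|}{\Delta_j}\Big),$$
$$\Gamma=2E+\frac1L\max_jJ_j.$$
Then $\Gamma(\bar x)=0$. We check the derivative condition of Lemma 3.2.

An outer $x_l$ has the $a$ inner movable nodes within the distance $2|x_l|$. So $h_l\ge\sqrt a/(2|x_l|)$ and $|\partial(2E)/\partial x_l|\le h_l/32$.

For $l\ne j$ we have $|\partial J_j/\partial x_l|\le2/|x_l-x_j|\le2h_l$. Up to sign, the $x_j$-derivative of a nonzero term of the sum in $J_j$ is the integral of $(t-x_j)^{-2}$ between $x_l$ and $\bar x_l$. These ranges are disjoint and lie outside $(x_j-\Delta_j,x_j+\Delta_j)$, so they contribute at most $2/\Delta_j$. The last term of $J_j$ contributes at most $1/\Delta_j$. Thus $|\partial J_j/\partial x_j|\le3h_j$. Altogether $|\partial\Gamma/\partial x_l|\le h_l/16$ for all $l$.

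**(iii) The boundary pairs.** We show that every boundary pair $(x,j)$ satisfies
$$\frac{\prod_l|\bar x_l|}{\prod_{l\ne j}|x_j-x_l|}\le\Pi^ce^{\Gamma(x)}.\tag{3.11}$$
Here $s=x_j$ belongs to $S$, and the left-hand side equals
$$|s|\,\prod_l\Big|\frac{\bar x_l}{x_l}\Big|\,\exp\Big(\sum_{l\ne j}\psi_s(x_l)\Big).\tag{3.12}$$
The middle product is at most $\Pi^ae^E$. For an inner $l\ne j$, estimate (3.10), applied to the endpoints of $I_l$, gives $\exp\psi_s(x_l)\le\Pi^c/|s|$. For the outer nodes we prove
$$L\sum_{l\text{ outer},\ l\ne j}\psi_s(x_l)\le(m_0+4L)\log(2|s|)+J_j(x)+E(x).\tag{3.13}$$
Note that $\psi_s(t)$ decreases as $|1/t-1/s|$ grows.

If $j$ is inner, then $\psi_s$ increases along the numbering of the outer nodes. So $L\psi_s(x_l)$ is at most the sum of $\psi_s$ over the $L$ nodes following $\bar x_l$. These blocks are disjoint and miss at most $m_0+4L$ nodes of $S$. Now (3.7) gives (3.13).

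If $j$ is outer, assign to each outer $l\ne j$ the block consisting of $\bar x_l$ and the next $L-1$ nodes in the direction of $\bar x_j$. In the order of the reciprocals, these $L-1$ nodes lie between $x_l$ and $s$. If the block does not contain $s$, then
$$L\psi_s(x_l)\le\sum_{s'\in\text{block}}\psi_s(s')+\log\Big|\frac{x_l}{\bar x_l}\Big|+\log\frac{|\bar x_l-s|}{|x_l-s|}.$$
At most one block contains $s$. In this block replace $s$ by $\bar x_j$. The inequality then holds with the additional term
$$\psi_s(x_l)-\psi_s(\bar x_j)=\log\frac{|x_l|\,|\bar x_j-s|}{|x_l-s|\,|\bar x_j|}\le\Big|\log\frac s{\bar x_j}\Big|+\log\Big(1+\frac{|\bar x_j-s|}{\Delta_j}\Big).$$
Here we have used $|x_l|\le|x_l-s|+|s|$ and $|\bar x_j-s|\le\max\{|s|,|\bar x_j|\}$. The blocks are again disjoint and miss at most $m_0+4L$ nodes. Summation and (3.7) prove (3.13).

Insert these bounds in (3.12). The resulting exponent of $|s|$ is at most $1-(a-1)+(m_0+4L)/L<0$. Since $|s|\ge1$, estimate (3.11) follows.

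**(iv) An a priori estimate.** Let $\xi$ range over the segment between $s_*$ and $s_\circ$. Let $\Lambda(\xi,x)$ be the list $S_1\cup S_2$ with $s_*$ replaced by $\xi$ and each $\bar x_l$ replaced by $x_l$. Consider the linear span $\mathcal F$ of the functions
$$F_\chi(\xi,x;t)=\chi(t)\,\Phi_{\Lambda(\xi,x)}(\chi),\qquad\chi\in\mathcal P_d^+.$$
Direct differentiation shows that they satisfy (3.4) in each $x_j$ and also in $\xi$. By linearity, so does every $F\in\mathcal F$.

The *boundary values* of $F$ are $F(s_\circ,\bar x;s_\circ)$ and the numbers $F(\xi,x;x_j)$ for boundary pairs $(x,j)$. We claim that
$$|F(s_*,\bar x;0)|\le5\quad\text{if all boundary values have modulus at most }1.\tag{3.14}$$

Suppose that there are more than $Nd$ triples. Fix $\xi$, and put $q=F(\xi,\bar x;\cdot)^N$ and $\omega(z)=\prod_l(1-z/\bar x_l)$. By Lemma 3.2 and (3.11), the residues $\hat r_l$ of $q/\omega$ have modulus at most $\Pi^c$. Expand as in (3.1) around an inner node $\bar x_j$:
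$$q(z)=\hat r_j\frac{\omega(z)}{z-\bar x_j}+\hat b\,\omega(z)+\sum_{l\ne j}\hat r_l\,\frac{z-\bar x_j}{\bar x_l-\bar x_j}\,\frac{\omega(z)}{z-\bar x_l}.$$
Estimates (3.8) and (3.10) give $\sum_l\bar x_l^{-2}\le\Pi^c$ and $|\bar x_l-\bar x_j|\ge\Pi^{-c}|\bar x_l|$. Hence $h_j\le\Pi^c$, and Lemma 3.1(a) yields $|\hat b|\le\Pi^c$. For $|z|\le2R$, estimate (3.9) gives $|\omega(z)|\le\Pi^c$ and $|\omega(z)/(z-\bar x_l)|\le\Pi^c/|\bar x_l|$. Consequently,
$$|F(\xi,\bar x;z)|^N\le\Pi^{c_1}\qquad\text{for }|z|\le2R,$$
where $c_1$ is absolute and independent of $N$.

Now fix $N\ge\max\{c_1,4K^2\}$. Then fix $C_0$ so large that there are more than $Nd$ triples for every $d\ge1$. We obtain $|F(\xi,\bar x;z)|\le2R$ on the disc. Cauchy's estimate gives $|\partial_tF(\xi,\bar x;t)|\le2$ for $t\in[-1,1]$.

Integrating (3.4) in $\xi$ from $s_\circ$ to $s_*$ shows that $|F(s_*,\bar x;s_*)|\le3$. A further integration in $t$ from $s_*$ to $0$ proves (3.14).

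**(v) Duality.** By (3.14), the value $F(s_*,\bar x;0)$ is a linear functional of the boundary values with norm at most $5$. The boundary values form a continuous function on a compact set. The Hahn-Banach and Riesz theorems therefore represent the functional by a signed measure of total variation at most $5$.

For $F=F_\chi$, the functional is the left-hand side of (3.6). At a boundary point, a moved node coincides with a fixed node of $S_1\cup S_2$, and the factor $\chi(t)$ removes both. The boundary value is thus $\Phi_\Xi(\chi)$ for the list $\Xi$ of the remaining nodes. The image of the measure under the map to $\Xi$ is $\nu_\tau$. □

## 4. Optimality of the Krylov subspace iteration

Let $\Lambda_0=(0,1,t_3,\dots,t_n)$ be the eigenvalues of $B$, and let $\mathcal S$ be the set of its distinct nonzero entries. Put
$$d=2k+2,\qquad C=8C_0+128,$$
so that $Ck\ge(2C_0+32)d$. If $|\mathcal S|\le(2C_0+1)d+1$, then $P_{Ck}=\infty$ and $\mathcal K^{Ck}(y)$ contains $u$ almost surely. Theorem 1.2 is then trivial, and we assume that $\mathcal S$ is larger.

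Choose a set $S_1\subset\mathcal S\setminus\{1\}$ of $C_0d$ Fekete points, that is, a set which maximizes the modulus of the Vandermonde determinant. Choose $S_2$ in the same way from $\mathcal S\setminus(\{1\}\cup S_1)$. Let
$$\mathcal R=\mathcal S\setminus(\{1\}\cup S_1\cup S_2).$$
The value of a Lagrange basis polynomial is a quotient of two Vandermonde determinants. Hence Theorem 3.3 applies to every $\tau\in\mathcal R$.

The exceptional eigenvalues can be annihilated at a small cost. Let $s_0=\min S_1$, and let $\ell$ be its Lagrange basis polynomial in $S_1$. Then $\ell(0)\ge1$, so that
$$\prod_{s\in S_1\setminus\{s_0\}}|1-t/s|=|\ell(t)|/\ell(0)\le1\qquad\text{for }t\in\mathcal R.$$
The same holds for $S_2$. Since $|1-t/s|\le t$ for $s,t\ge1$, we get
$$\zeta(t):=(1-t)\prod_{s\in S_1\cup S_2}(1-t/s),\qquad|\zeta(t)|\le t^3\text{ on }\mathcal R,\qquad\zeta=0\text{ on }\mathcal S\setminus\mathcal R.\tag{4.1}$$

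Remove from $\Lambda_0$ one copy of each element of $\{0,1\}\cup S_1\cup S_2$, and call the rest $\Lambda'$. For $\xi\in(0,1]$, the lists
$$\Lambda_{\xi,\Xi}=(0,0,0,\xi,\Xi,\Lambda')$$
have length $n$. By (3.6),
$$\int\Phi_{\Lambda_{\xi,\Xi}}(\chi)\,d\nu_\tau(\Xi)=\frac{\chi(\tau)}{\chi(0)}\sqrt{\frac{\chi(1)}{\chi(\xi)}}\;\Phi_{\Lambda_0}(\chi)\qquad\text{for }\tau\in\mathcal R.\tag{4.2}$$
In the following, $\tau_l,\ell_l,p_*,P,\beta,\kappa,\eta$ are the quantities of (2.2) and Lemma 2.3 for this set $\mathcal R$.

### 4.1. A lower estimate in terms of the eigenvalues of H

*Proof of Theorem 1.2(a).* Every $\chi\in\mathcal P_d^+$ satisfies
$$1=\sqrt{\frac{\chi(1)}{\chi(0)}}+\frac12\int_0^1\frac{\chi'(\xi)}{\chi(0)}\sqrt{\frac{\chi(1)}{\chi(\xi)}}\,d\xi-\int_0^1\frac{\chi'(\xi)}{\chi(0)}\,d\xi.$$
Multiply by $\Phi_{\Lambda_0}(\chi)$. The first term becomes the symbol of $\Lambda_0$ with one entry $1$ replaced by $0$.

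In the integrals, insert $\chi'(\xi)=\sum_l\ell_l'(\xi)\chi(\tau_l)$ and use (4.2). By Lemma 2.3(a), they become a signed combination of symbols of lists $\Lambda_{\xi,\Xi}$ with total variation at most $\frac32\cdot5\beta$. By Lemma 2.2(b), the same linear relation holds for the probabilities of the event $\sin^2\angle(v,u_1)\le\varepsilon$.

For the lists on the right-hand side, the kernel of $B$ has dimension two or three, respectively. Given $B$ and the seed, $v$ is fixed and $u_1$ is uniformly distributed on the unit sphere of the kernel. The probabilities are therefore at most $\frac2\pi\arcsin\sqrt\varepsilon\le\sqrt\varepsilon$ and $1-\sqrt{1-\varepsilon}\le\varepsilon$. It follows that
$$\Pr[\sin^2\angle(v,u)\le\varepsilon]\le\sqrt\varepsilon+7.5\,\beta\varepsilon.\tag{4.3}$$

The polynomial $\zeta\eta^3$ has degree less than $Ck$ and equals $1$ at $0$. By (4.1), it is bounded by $(2/\beta)^3$ on $\mathcal S$. Hence $P_{Ck}\ge\max\{1,(\beta/2)^3\}\ge\beta/2$, and (1.1) follows. □

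### 4.2. A dimension-free comparison

A random initial vector has components in all $n$ eigenvectors. For part (b) we therefore need a polynomial whose squares have a small sum over the eigenvalues, counted with multiplicity. We obtain it from the competing algorithm.

*Proof of Theorem 1.2(b).* Let $i$ run through the entries $t_i$ of $\Lambda'$ that belong to $\mathcal R$, and let $u_i$ be the eigenvector attached to that entry. Define
$$g_i(\tau)=\int\mathbb E_{\Lambda_{1,\Xi}}(u_i^Tv)^2\,d\nu_\tau(\Xi),\qquad\tau\in\mathcal R.$$
Since $v$ is a unit vector, $\sum_i|g_i(\tau)|\le5$.

We apply Lemma 2.2(a), each time moving the entry under consideration to the first position. By (4.2), the expressions in its assumption that correspond to $g_i(\tau)$ and to $\mathbb E_{\Lambda_0}(u^Tv)^2$ are
$$\frac{p(t_i)\,\chi(\tau)}{\chi(t_i)\,\chi(0)}\,\Phi_{\Lambda_0}(\chi)\qquad\text{and}\qquad\frac{p(0)}{\chi(0)}\,\Phi_{\Lambda_0}(\chi).\tag{4.4}$$
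A function on a finite set agrees with an element of $\mathcal P_d$ if it satisfies all linear relations that the values of such polynomials satisfy. We use this twice.

First, for fixed $i$, the left expression in (4.4) is a polynomial in $\tau$ of degree at most $d$. Thus $g_i$ extends to an element of $\mathcal P_d$.

Second, for $\tau=t_i$, the expressions in (4.4) are $p(t_i)$ and $p(0)$ times a common factor. Thus there is a single $g\in\mathcal P_d$ with
$$g(t_i)=g_i(t_i)\quad\text{for all }i,\qquad g(0)=\mathbb E_{\Lambda_0}(u^Tv)^2\ge\frac{1-\varepsilon}2\ge0.49.$$
Lemma 2.3(b) and $|g(t_i)|\le5$ now give $\sum_ig(t_i)^2t_i^{-2}\le550\kappa$.

By (4.3), we have $7.5\beta\varepsilon\ge0.4$, and so $2/\beta\le37.5\,\varepsilon\le\varepsilon^{1/5}$. Put
$$\pi=\zeta\,\eta^{15}\,\frac{p_*}P\,\frac g{g(0)}.$$
Then $\pi(0)=1$ and $\deg\pi<(2C_0+32)d\le Ck$. Using (4.1) and $\kappa\le P^2$, and summing over all nonzero entries of $\Lambda_0$, we obtain
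$$\sum_{i=2}^nt_i\,\pi(t_i)^2\le\Big(\frac2\beta\Big)^{30}\frac{550\,\kappa}{0.49^2P^2}\le2300\,\varepsilon^6\le\varepsilon^3.\tag{4.5}$$

Finally, fix a matrix with the given eigenvalues, and let $y_i$ be the coordinates of $y$ in an orthonormal eigenbasis. Since $\pi(B)y\in\mathcal K^{Ck}(y)$,
$$\frac{\mu_1-\mu(y')}{\mu_1-\mu_2}\le\frac Y{y_1^2},\qquad Y=\sum_{i=2}^nt_i\,\pi(t_i)^2y_i^2.$$
The variables $y_1$ and $Y$ are independent, and $\Pr[|y_1|<s]\le s$. Therefore
$$\Pr[Y>\varepsilon y_1^2]\le\mathbb E\sqrt{Y/\varepsilon}\le\sqrt{\mathbb EY/\varepsilon}\le\varepsilon.\qquad\square$$

### 4.3. An explicit estimate in terms of the gap ratio

The next result gives the lower bound of [11] for one eigenvector without a condition that links the matrix order to the gap.

**COROLLARY 4.1.** *Let $0<\gamma\le1$ and $0<\varepsilon\le1/100$. Consider all symmetric matrices of order $n$ with simple $\mu_1$ and $(\mu_1-\mu_2)/(\mu_2-\mu_m)=\gamma$. If a $k$-product algorithm attains $\sin^2\angle(v,u)\le\varepsilon$ with probability at least $1/2$ for each of them, then*
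$$Ck\ge\min\Big\{\frac n2-2,\ \frac{\log(n/\varepsilon)}{4\sqrt\gamma}\Big\}.$$

*Proof.* Assume that $D:=Ck\le n/2-2$. Let $s_0,\dots,s_D$ be the extreme points of the Chebyshev polynomial $T_D$ transformed to $[1,1+1/\gamma]$. Let $w_l$ be the moduli of their Lagrange basis polynomials at $0$. Then $w:=\sum_lw_l=T_D(1+2\gamma)\le e^{2D\sqrt\gamma}$.

Give $s_l$ a multiplicity of at least $nw_l/(2w)$, with total multiplicity $n-1$. There is $\pi\in\mathcal P_D$ with $\pi(0)=1$ which satisfies (4.5). Interpolation and the Cauchy-Schwarz inequality give
$$1\le w\sum_lw_l\,\pi(s_l)^2\le2w^2\varepsilon^3/n.$$
Hence $w^2\ge n/\varepsilon$. □

### 4.4. Optimality for the generalized eigenvalue problem

**COROLLARY 4.2.** *Fix a symmetric positive definite matrix $A$ and numbers $0<\lambda_1<\lambda_2\le\dots\le\lambda_n$. Consider an algorithm with unrestricted access to $A$ which accesses $M$ only by $k\ge1$ products. Let $0<\varepsilon\le1/100$. Suppose that, for every symmetric $M$ for which $Ax=\lambda Mx$ has these eigenvalues, it approximates the first eigenvector with $\sin^2\angle_A\le\varepsilon$ with probability at least $1/2$.*

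*Let $x=A^{-1/2}y$ with a standard Gaussian $y$. Then, for every such $M$, the smallest Ritz value $\vartheta$ of $(A,M)$ in $\operatorname{span}\{x,A^{-1}Mx,\dots,(A^{-1}M)^{Ck-1}x\}$ satisfies*
$$\frac{\vartheta-\lambda_1}{\lambda_2-\vartheta}\le\frac{\lambda_1}{\lambda_2}\,\frac\varepsilon{1-\varepsilon}\qquad\text{and}\qquad\vartheta<\lambda_2$$
*with probability at least $1-\varepsilon$.*

*Proof.* Since $A$ is known, a product with $M$ is equivalent to a product with $H=A^{-1/2}MA^{-1/2}$. Apply Theorem 1.2(b) with $\mu_1=1/\lambda_1$, $\mu_2=1/\lambda_2$, and $\mu(y')=1/\vartheta$. □

In this model, no preconditioner constructed from $A$ and the eigenvalues improves on exact-inverse preconditioning by more than a constant factor.

## 5. Conclusion

For every real symmetric spectrum with a simple largest eigenvalue, the interpolating polynomials of the sharp Ritz value estimate also bound the accuracy of all matrix-vector algorithms. One randomly started Krylov subspace is optimal up to an absolute factor in the number of products, at every accuracy $\varepsilon\le1/100$.

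The constant produced by the proof is far too large to guide a practical choice between single-vector and block methods. The result counts products in exact arithmetic and does not cover methods that use the matrix entries. It concerns one Krylov subspace of sufficient dimension, and makes no claim that short restarts are optimal. The best constant and the case of a multiple largest eigenvalue are not settled here.

## REFERENCES

[1] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191, 2023.

[2] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM, 48 (2001), pp. 778–797.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, arXiv:1911.02212, 2019.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599, 2023.

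[5] A. M. Childs, S.-H. Hung, and T. Li, *Quantum query complexity with matrix-vector products*, arXiv:2102.11349, 2021.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842, 2026.

[7] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[8] J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.

[9] C. A. Micchelli, *A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation*, Rocky Mountain J. Math., 10 (1980), pp. 485–497.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, arXiv:1804.01221, 2018.

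[12] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, *Querying a matrix through matrix-vector products*, arXiv:1906.05736, 2019.

[13] M. Zhou and K. Neymeyr, *Sharp Ritz value estimates for restarted Krylov subspace iterations*, Electron. Trans. Numer. Anal., 46 (2017), pp. 424–446.
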